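\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Dir}{\mathcal{R}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the Ito--Louren\c{c}o theorem on automorphisms of derivative relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
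Rank-one generated hyperbolicity cones are those whose extreme rays are spanned by vectors with a single nonzero eigenvalue. For a regular cone of this kind, defined by a polynomial of degree $d$, Ito and Louren\c{c}o proved that the automorphism group of each derivative relaxation of order $1\leq k\leq d-3$ is the stabilizer of the hyperbolic ray in the automorphism group of the cone. We give a short and elementary proof of their theorem in full. It uses the monotonicity of a quotient of two hyperbolic polynomials, two of Newton's identities and the inequality of arithmetic and geometric means. The same argument shows that such a relaxation determines its order and, up to scaling, the original polynomial and direction.
\end{abstract}

\section{Introduction}\label{sec:int}

The purpose of this note is to give a simple proof of a theorem of Ito and Louren\c{c}o \cite{IL23} on the linear symmetries of certain hyperbolicity cones. Such symmetries matter in optimization. The dimension of the automorphism group of a cone controls how many bilinear equations follow from a complementarity condition \cite{GT14}, and automorphisms that respect the data of a problem can be used to reduce its size \cite{GP04}.

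Hyperbolicity cones go back to G{\aa}rding \cite{Gar59} and entered optimization through the work of G\"uler \cite{Gu97}. Differentiating a hyperbolic polynomial $p$ along its direction $e$ turns its cone $\Lambda_+$ into a nested sequence of cones $\Lambda_+^{(k)}$, the derivative relaxations studied by Renegar \cite{Re06}. For a regular rank-one generated (ROG) cone, such as the nonnegative orthant or the positive semidefinite cone, \cite[Theorem~3.15]{IL23} states that
\begin{equation}\label{eq:main}
\Aut(\Lambda_+^{(k)})=\{A\in\Aut(\Lambda_+)\mid A(\R_+e)=\R_+e\},\qquad 1\leq k\leq \deg p-3.
\end{equation}
Orlitzky \cite{Or23} subsequently related these groups to Jordan algebra automorphisms in the case of symmetric cones. Gouveia, Ito and Louren\c{c}o \cite{GIL24} showed that a homogeneous cone need not admit a ROG description.

The only earlier proof of \eqref{eq:main} known to us is the original one. It combines Renegar's theorems on faces and multiplicities with the submodularity of rank \cite{Br11} to construct long chains of faces, as in \cite{Sa20}. These chains show that $p$ and its derivatives have minimal degree, so a lemma of Helton and Vinnikov \cite{HV07} forces automorphisms to rescale them. Extreme rays are then tracked as intersections of strictly convex faces. Finally, the ray $\R_+e$ is located through G{\aa}rding's inequality for the polar form and its equality case.

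We keep the outline of \cite{IL23}: an automorphism of $\Lambda_+^{(k)}$ is shown to preserve $\Lambda_+$ and to rescale both polynomials, and the equality case of an inequality finishes the argument. However, we need none of the tools just listed. The only theorem on hyperbolic polynomials that we quote is the basic one, that the cone is convex and that every interior point is a hyperbolic direction. The proof consists of three observations about $p$ and its derivative $q=D_e^kp$.
\begin{itemize}
\item \emph{The polynomial $q$ detects rank one.} The directions in $\Lambda_+^{(k)}$ along which $q$ is affine are the elements of $\Lambda_+$ of rank at most one (Lemma~\ref{lem:rank}).
\item \emph{Each cone determines its polynomial.} If $f$ is $p$ or $q$, and $g$ has the same cone and degree as $f$, then $g/f$ is nondecreasing along those directions. Being homogeneous of degree zero, it is constant (Lemma~\ref{lem:rigid}).
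\item \emph{The two polynomials determine the ray.} By the inequality of arithmetic and geometric means, $q/p^{\deg q/\deg p}$ is minimized on the interior of $\Lambda_+$ exactly at the positive multiples of $e$ (Lemma~\ref{lem:ray}).
\end{itemize}

Recognizing rank one from the degree of an elementary symmetric function along lines is a classical device for linear preserver problems, and we borrow it from there. See Marcus and Purves \cite{MP59} and, for the third symmetric function, Beasley \cite{Be70}. For ROG cones, the conclusion of Lemma~\ref{lem:rigid} is known from \cite[Proposition~3.5]{IL23} and \cite{HV07}, and Hildebrand \cite{Hd16} had treated the determinant of a ROG spectrahedral cone. What we add there is the proof by monotonicity. The inequality in Lemma~\ref{lem:ray} is a case of Maclaurin's.

Section~\ref{sec:prel} fixes notation and states the background results. Section~\ref{sec:aut} contains the whole proof. Section~\ref{sec:app} gives a further consequence of the lemmas, and Section~\ref{sec:conc} lists two questions.

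\section{Preliminaries}\label{sec:prel}

For $S\subseteq\R^n$, we write $\inter S$ for its interior and $\cone S$ for the set of finite nonnegative combinations of its elements. A closed convex cone $\K\subseteq\R^n$ is \emph{pointed} when it contains no line, and \emph{regular} when it also has nonempty interior. A pointed closed convex cone is generated by its extreme rays \cite[Theorem~18.5]{Ro70}. We put $\Aut(\K)\coloneqq\{A\in\GL_n(\R)\mid A\K=\K\}$ and denote differentiation along $u\in\R^n$ by $D_u$.

\subsection{Hyperbolicity cones}

A homogeneous polynomial $p$ on $\R^n$ of degree $d\geq1$ is \emph{hyperbolic along $e$} if $p(e)>0$ and $t\mapsto p(te-x)$ is real-rooted for each $x$. The roots $\lambda_1(x)\geq\cdots\geq\lambda_d(x)$ are the \emph{eigenvalues} of $x$, and $\rank(x)$ counts the nonzero ones. By homogeneity,
\begin{equation}\label{eq:factor}
p(se+tx)=p(e)\prod_{i=1}^d\bigl(s+t\lambda_i(x)\bigr).
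\end{equation}
The \emph{hyperbolicity cone} is $\Lambda_+=\Lambda_+(p,e)\coloneqq\{x\mid\lambda_d(x)\geq0\}$.

\begin{theorem}[{G{\aa}rding \cite{Gar59}; see \cite[Proposition~1, Theorems~2 and 3]{Re06}}]\label{theo:garding}
The set $\Lambda_+$ is a closed convex cone with interior $\{x\mid\lambda_d(x)>0\}$. If $x\in\inter\Lambda_+$, then $p$ is hyperbolic along $x$ and $\Lambda_+(p,x)=\Lambda_+$.
\end{theorem}

In particular, $p$ is positive on the interior of $\Lambda_+$ and vanishes on its boundary. For $x\in\inter\Lambda_+$ and $u\in\Lambda_+$, we may apply \eqref{eq:factor} with $x$ as the hyperbolic direction to get
\begin{equation}\label{eq:line}
p(x+tu)=p(x)\prod_{i=1}^d(1+\mu_it)\qquad\text{for some }\mu_1,\ldots,\mu_d\geq0.
\end{equation}
Taking $t=1$ gives $p(x+u)\geq p(x)$.

\paragraph{Derivative relaxations}
Let $0\leq k\leq d-1$. By Rolle's theorem, $D_e^kp$ is hyperbolic along $e$ and its cone $\Lambda_+^{(k)}\coloneqq\Lambda_+(D_e^kp,e)$ contains $\Lambda_+$. This is the \emph{$k$-th derivative relaxation}. Let $\sigma_j(x)$ be the $j$-th elementary symmetric function of $\lambda_1(x),\ldots,\lambda_d(x)$. Expanding \eqref{eq:factor} and differentiating $k$ times in $s$ yields
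\begin{equation}\label{eq:expand}
(D_e^kp)(se+tx)=p(e)\sum_{j=0}^{d-k}\frac{(d-j)!}{(d-k-j)!}\,\sigma_j(x)\,s^{d-k-j}\,t^j.
\end{equation}
Eigenvalues, ranks and the $\sigma_j$ will always refer to $p$ and $e$, never to a derivative of $p$.

\section{ROG cones and the automorphisms of their relaxations}\label{sec:aut}

We first prove the three lemmas announced in the introduction and then combine them.

\subsection{Rank-one elements and affine directions}

\begin{definition}[{\cite{IL23}}]
A pointed cone $\Lambda_+(p,e)$ is \emph{rank-one generated (ROG)} with respect to $p$ if each of its extreme rays contains an element of rank one.
\end{definition}

For a polynomial $f$ that is hyperbolic along $e$, let
\[
\Dir(f,e)\coloneqq\{u\in\Lambda_+(f,e)\mid D_u^2f\equiv0\}.
\]
These are the vectors $u$ of the cone such that $t\mapsto f(x+tu)$ is affine for every $x$.

\begin{lemma}[Derivatives detect rank one]\label{lem:rank}
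Let $p$ be hyperbolic along $e$ of degree $d$, and let $0\leq k\leq d-3$. Then
\[
\Dir(D_e^kp,e)=\{u\in\Lambda_+\mid\rank(u)\leq1\}.
\]
\end{lemma}
\begin{proof}
Put $q\coloneqq D_e^kp$. Suppose that $u\in\Lambda_+$ has rank at most one. For $x$ near $e/2$, both $x$ and $e-x$ lie in $\inter\Lambda_+$, so \eqref{eq:line} and \eqref{eq:factor} give
\[
0<p(x+tu)\leq p(e+tu)=p(e)\bigl(1+t\lambda_1(u)\bigr),\qquad t\geq0.
\]
Hence $t\mapsto p(x+tu)$ has degree at most one. Thus the polynomial $D_u^2p$ vanishes near $e/2$, and so everywhere.\footnote{This step is a case of the known independence of rank from the hyperbolic direction \cite[Proposition~22]{Re06}.} It follows that $D_u^2q=D_e^kD_u^2p\equiv0$. Since $u\in\Lambda_+\subseteq\Lambda_+^{(k)}$, we have $u\in\Dir(q,e)$.

Conversely, let $u\in\Dir(q,e)$. Then $t\mapsto q(e+tu)$ is affine, and it is positive for $t\geq0$. As $d-k\geq3$, formula \eqref{eq:expand} shows that $\sigma_2(u)=\sigma_3(u)=0$ and $a\coloneqq\sigma_1(u)\geq0$. Newton's identities for the eigenvalues $\lambda_i$ of $u$ now read
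\[
\sum_i\lambda_i^2=\sigma_1^2-2\sigma_2=a^2,\qquad
\sum_i\lambda_i^3=\sigma_1^3-3\sigma_1\sigma_2+3\sigma_3=a^3.
\]
The first gives $\lambda_i\leq a$ for all $i$, and together they give $\sum_i\lambda_i^2(a-\lambda_i)=0$. So each $\lambda_i$ is $0$ or $a$. Their sum is $a$, so at most one is nonzero. Therefore $u\in\Lambda_+$ and $\rank(u)\leq1$.
\end{proof}

The next lemma takes the place of the theory of minimal polynomials.

\begin{lemma}[The cone determines the polynomial]\label{lem:rigid}
Let $f$ and $g$ be hyperbolic along $e$ and $z$, respectively, with the same cone $\K=\Lambda_+(f,e)=\Lambda_+(g,z)$. If $\Dir(f,e)$ spans $\R^n$ and $\deg g\leq\deg f$, then $g$ is a positive multiple of $f$. In particular, if $\Dir(f,e)$ spans $\R^n$, then $f\circ A$ is a positive multiple of $f$ for every $A\in\Aut(\K)$.
\end{lemma}
\begin{proof}
Consider the positive function $h\coloneqq g/f$ on $\inter\K$. We claim that
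\begin{equation}\label{eq:mono}
h(x+u)\geq h(x)\qquad\text{for all }x\in\inter\K,\ u\in\Dir(f,e).
\end{equation}
By \eqref{eq:line}, and because $f$ is affine along $u$, there are $\nu,\mu_i\geq0$ with
\[
f(x+tu)=f(x)(1+\nu t),\qquad g(x+tu)=g(x)\prod_i(1+\mu_it).
\]
If $\nu>0$, the line $x+\R u$ contains a zero of $f$, so it leaves $\inter\K$ and meets the boundary of $\K$. Both $f$ and $g$ vanish there. The only zero of $f$ on the line is at $t=-1/\nu$, so $\nu$ is one of the $\mu_i$. Hence $\prod_i(1+\mu_i)\geq1+\nu$, which also holds if $\nu=0$. This proves \eqref{eq:mono}.

The cone $C\coloneqq\cone\Dir(f,e)\subseteq\K$ spans $\R^n$, so it has nonempty interior. Given $x,y\in\inter C$, choose $\epsilon\in(0,1)$ with $y-\epsilon x\in C$. Then $y$ is obtained from $\epsilon x$ by adding finitely many elements of $\Dir(f,e)$, and \eqref{eq:mono} gives
\[
h(y)\geq h(\epsilon x)=\epsilon^{\deg g-\deg f}\,h(x)\geq h(x).
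\]
By symmetry, $h$ equals a constant $\kappa>0$ on the open set $\inter C$, so $g=\kappa f$ as polynomials.

For the last assertion, take $g=f\circ A$. It is hyperbolic along $A^{-1}e$ with cone $A^{-1}\K=\K$.
\end{proof}

\subsection{The hyperbolic ray and the automorphism formula}

\begin{lemma}[The polynomials determine the ray]\label{lem:ray}
Let $p$ be hyperbolic along $e$ of degree $d$, with $\Lambda_+$ pointed, and let $1\leq k\leq d-1$. The minimizers of
\[
\varphi(x)\coloneqq\frac{D_e^kp(x)}{p(x)^{(d-k)/d}}
\]
over $\inter\Lambda_+$ are exactly the positive multiples of $e$.
\end{lemma}
\begin{proof}
Put $m\coloneqq d-k$. By \eqref{eq:factor} and \eqref{eq:expand} with $s=0$, the function $\varphi$ is a positive multiple of $\sigma_m/\sigma_d^{m/d}$. For $x\in\inter\Lambda_+$, the positive numbers $\prod_{i\in I}\lambda_i(x)$ with $|I|=m$ have arithmetic mean $\sigma_m(x)/\binom dm$ and geometric mean $\sigma_d(x)^{m/d}$. Therefore $\sigma_m(x)/\sigma_d(x)^{m/d}\geq\binom dm$, with equality exactly when all these products agree. Since $0<m<d$, this means that all eigenvalues of $x$ equal some $\alpha>0$. That is equivalent to $\pm(x-\alpha e)\in\Lambda_+$, and hence to $x=\alpha e$ by pointedness.
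\end{proof}

\begin{theorem}[{Ito and Louren\c{c}o \cite[Theorem~3.15]{IL23}}]\label{theo:main}
Let $\Lambda_+=\Lambda_+(p,e)\subseteq\R^n$ be regular and ROG with respect to $p$, and let $1\leq k\leq\deg p-3$. Then
\[
\Aut(\Lambda_+^{(k)})=\{A\in\Aut(\Lambda_+)\mid A(\R_+e)=\R_+e\}.
\]
\end{theorem}
\begin{proof}
Put $q\coloneqq D_e^kp$ and $R\coloneqq\{u\in\Lambda_+\mid\rank(u)\leq1\}$. The ROG hypothesis gives $\Lambda_+=\cone R$, so $R$ spans $\R^n$. By Lemma~\ref{lem:rank}, $\Dir(p,e)=\Dir(q,e)=R$. Hence Lemma~\ref{lem:rigid} applies to both $p$ and $q$.

For ``$\supseteq$'', let $A\in\Aut(\Lambda_+)$ fix the ray $\R_+e$. After rescaling $A$, we may assume that $Ae=e$. Lemma~\ref{lem:rigid} gives $\kappa>0$ with $p(te-Ax)=\kappa\,p(te-x)$ for all $t$ and $x$. Differentiating $k$ times in $t$ gives $q(te-Ax)=\kappa\,q(te-x)$. So $Ax\in\Lambda_+^{(k)}$ if and only if $x\in\Lambda_+^{(k)}$.

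For ``$\subseteq$'', let $A\in\Aut(\Lambda_+^{(k)})$. By Lemma~\ref{lem:rigid}, $q\circ A$ is a positive multiple of $q$. Thus $q$ is affine along $Au$ if and only if it is affine along $u$, so $A$ maps $\Dir(q,e)=R$ onto itself. As $\Lambda_+=\cone R$, we get $A\in\Aut(\Lambda_+)$. By Lemma~\ref{lem:rigid} again, $p\circ A$ is a positive multiple of $p$. Consequently, $A$ is a bijection of $\inter\Lambda_+$ that multiplies $\varphi$ by a positive constant, so it sends minimizers of $\varphi$ to minimizers. By Lemma~\ref{lem:ray}, $Ae$ is a positive multiple of $e$.
\end{proof}

\begin{remark}[The hypotheses]
The statement in \cite{IL23} also assumes $\deg p\geq4$, which is implicit in the range of $k$, and $\dim\Lambda_+\geq3$, which we did not use. The bound $k\leq\deg p-3$ makes $\sigma_3$ appear in \eqref{eq:expand}, and the bound $k\geq1$ is needed for the equality case in Lemma~\ref{lem:ray}.
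\end{remark}

\section{An application}\label{sec:app}

The automorphism groups of the relaxations of the orthant and of the positive semidefinite cone are deduced from Theorem~\ref{theo:main} in \cite[Section~4]{IL23}. Our lemmas also allow relaxations of two different cones to be compared.

\begin{corollary}[A relaxation determines its data]\label{cor:data}
Let $\Lambda_+(p,e)$ and $\Lambda_+(\hat p,\hat e)$ be regular cones in $\R^n$ that are ROG with respect to $p$ and $\hat p$. Let $1\leq k\leq\deg p-3$ and $1\leq\ell\leq\deg\hat p-3$. If
\[
\Lambda_+(D_e^kp,e)=\Lambda_+(D_{\hat e}^{\ell}\hat p,\hat e),
\]
then $k=\ell$, and $\hat p$ and $\hat e$ are positive multiples of $p$ and $e$, respectively.
\end{corollary}
\begin{proof}
Put $q\coloneqq D_e^kp$ and $\hat q\coloneqq D_{\hat e}^{\ell}\hat p$. By Lemma~\ref{lem:rank}, each of $p,q,\hat p,\hat q$ satisfies the spanning hypothesis of Lemma~\ref{lem:rigid}. Applying that lemma to $q$ and $\hat q$, with $f$ one of largest degree, shows that $\hat q$ is a positive multiple of $q$. Hence $\Dir(q,e)=\Dir(\hat q,\hat e)$, and taking conic hulls gives $\Lambda_+(p,e)=\Lambda_+(\hat p,\hat e)$. In the same way, Lemma~\ref{lem:rigid} now shows that $\hat p$ is a positive multiple of $p$. Comparing degrees gives $k=\ell$. The two functions from Lemma~\ref{lem:ray} are then positive multiples of each other, so they have the same minimizers and $\R_+\hat e=\R_+e$.
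\end{proof}

\section{Some open questions}\label{sec:conc}

We end with two questions that the argument does not settle.
\begin{itemize}
\item \emph{Which cones satisfy \eqref{eq:main} when the rank-one elements are only assumed to span $\R^n$?} This is a special case of a question in \cite[Section~5]{IL23}. Our proof of ``$\supseteq$'' applies unchanged. For ``$\subseteq$'', it shows that automorphisms of $\Lambda_+^{(k)}$ preserve $\cone R$, which may be smaller than $\Lambda_+$.
\item \emph{What replaces \eqref{eq:main} for mixed derivatives?} For interior directions $e_1,\ldots,e_k$, the cone of $D_{e_1}\cdots D_{e_k}p$ also contains $\Lambda_+$. Our proofs of Lemmas~\ref{lem:rank} and \ref{lem:ray} rely on \eqref{eq:expand}, and so on the use of a single direction.
\end{itemize}

\end{document}
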